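\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Small-Noise Minimax Regret of Output-Feedback Learning under
Finite Excitation for Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the least worst-case cost of learning a plant while
controlling it along a single trajectory is characterized, for
measurement noise whose $L^2$ norm is at most a small known $\eps$. The
plant is real analytic and control-affine, its parameters lie in an
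arbitrary known compact set, and the finite-horizon cost is assumed to
grow quadratically around an analytic optimal input. Whenever it is
small, the minimax regret equals an explicit two-plant modulus up to a
logarithmic factor, which cannot be removed altogether. No
identifiability or excitation condition is imposed. The upper bound is
attained by certainty equivalence, with one probing waveform repeated on
finitely many windows of doubling length. For semialgebraic parameter
sets, the regret either stays away from zero or has a rational exponent
in $\eps$. For infinite-horizon quadratic regulation of linear plants of
order $N\geq2$, with $m$ inputs, $r$ outputs, and unknown initial state,
the regret on any compact set of generic plants with nonempty interior
has the exact order $\eps^{2/(2\kappa+1)}$, where
$\kappa=\lceil N/r\rceil+\lceil(N-1)/(m+1)\rceil$. The same formula holds
for second-order plants with position measurements and $m\leq r$.
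\end{abstract}

\section{Introduction}

A controller that learns its plant during a task suffers two losses.
Inputs computed from a wrong model are suboptimal, and so are inputs
that are added to reveal the right model. Balancing the two is the dual
control problem \cite{Feldbaum}.

Concurrent learning (CL) methods limit the second loss by requiring
excitation on a finite interval only (cf. \cite{Chowdhary,Parikh}). In
\cite{Source}, repeated integration is used to extend CL to second-order
linear systems with position measurements. The analysis of noise and the
choice of the integration intervals are left open there. Later results
such as \cite{Nonlinear,Taghavifar,Johnson} treat nonlinear plants, and
bound the estimation error under an excitation condition that is assumed
to hold. They do not determine how much excitation should be applied,
when it should be applied, or how much performance must be lost.

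The lost performance, or regret, has been studied for linear stochastic
systems as the horizon grows (cf. \cite{Simchowitz,Ziemann}) and as the
number of episodes grows (cf. \cite{Basei,Jia}). Optimal regret over a
fixed horizon is studied for a scalar plant with state feedback in
\cite{Carruth}. The setting of \cite{Source} is different. There is one
continuous-time trajectory, only the output is measured, and the small
quantity is the sensor noise. The order of the minimax regret in this
setting appears to have been unknown, even for linear plants.

In this paper, the order is determined up to a logarithmic factor for
analytic control-affine plants with a known compact parameter set and a
known noise bound. The cost is required to grow quadratically around an
analytic optimal input. The parameters may enter nonlinearly and need
not be identifiable. Theorem \ref{thm:main} shows that a small regret $E$
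is achievable essentially when any two plants can be told apart, using
probing energy $E$, before their optimal inputs differ by energy $E$. The
substance of the result is that a test may be tailored to each pair and
each time in this criterion, whereas one causal controller passes all the
tests at once. Theorem \ref{thm:index} gives conditions under which the
logarithm disappears, and Theorem \ref{thm:linear} computes the exact
order for linear regulation. For the plant simulated in \cite{Source},
the order is $\eps^{2/7}$ near a generic initial state and $\eps^{2/9}$
near a displaced state with zero velocity.

Several earlier ideas are used. Two-point moduli describe minimax rates
in statistics \cite{Donoho}, and related quantities describe interactive
problems with repeated rounds \cite{Foster}. The probing waveform is a
universal input in the sense of \cite{Sussmann}. Ascending chains of
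analytic ideals are used for observability in \cite{Gauthier} and for
doubling inequalities in \cite{Yomdin}. Here, the probing amplitude is
made a variable of the ideal. This yields a universal input that is
optimal up to a constant at every amplitude and every short time scale.
The role of Kalman indices in short-time exponents is known for exact
controllability from \cite{Seidman}.

Section \ref{sec:error} states the problem and derives an error system
for a pair of plants. The estimator and the controller are constructed in
Sections \ref{sec:estimator} and \ref{sec:controller}. The regret is
analyzed in Section \ref{sec:regret}, and linear plants are treated in
Section \ref{sec:linear}. Section \ref{sec:examples} contains examples,
and Section \ref{sec:conclusion} lists the remaining limitations.

\section{Error System for a Pair of Plants}\label{sec:error}

Consider a family of plants
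\begin{align}
\dot x&=f_0(x,\theta)+\sum_{i=1}^m u_if_i(x,\theta),\quad
x(0)=x_0(\theta),\nonumber\\
y&=h(x,\theta)+v,\label{eq:plant}
\end{align}
on $[0,T]$, where $x\in\R^N$, $u\in\R^m$, and $y\in\R^r$. The unknown
parameter $\theta$, which includes any unknown initial states, belongs
to a known compact set $\Theta\subset\R^d$. The noise-free output is
denoted by $y_\theta[u]$, and the norm of $L^2(0,t)$ by $\|\cdot\|_t$.

The letters $c$ and $L$ denote positive constants that may change from
line to line. They depend on the family, the cost, and $\Theta$, but not
on the noise level or on the individual plants, times, and amplitudes.
The symbol $\asymp$ denotes equality up to such constants.

\begin{assumption}\label{as:plant}
The functions $f_i$, $h$, and $x_0$ are real analytic for $x\in\R^N$ and
for $\theta$ in a neighborhood of $\Theta$.
\end{assumption}

\begin{assumption}\label{as:cost}
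The cost $J_\theta:L^2(0,T)\to\R\cup\{\infty\}$ has a minimizer
$u_\theta$, and $(t,\theta)\mapsto u_\theta(t)$ is real analytic near
$[0,T]\times\Theta$. The $u_\theta$ are not all equal. The regret
$\rho_\theta(u)\triangleq J_\theta(u)-J_\theta(u_\theta)$ satisfies
\begin{align*}
\rho_\theta(u)&\geq c\min\{1,\|u-u_\theta\|_T^2\}&&\text{for all }u,\\
\rho_\theta(u)&\leq L\|u-u_\theta\|_T^2&&\text{if }\|u-u_\theta\|_T\leq c.
\end{align*}
\end{assumption}

The analyticity and growth conditions hold for linear-quadratic problems
with analytic data and a positive definite input weight. They also hold
for the cost $\int_0^T(q(x)+|u|^2)\dd t+\varphi(x(T))$ if
$q,\varphi\geq0$ are analytic and $T$ is small. In that case the cost is
at least $\|u\|_T^2$, its Hessian on any fixed ball is $2I+O(T)$, and
analyticity follows from the implicit function theorem applied to
Pontryagin's boundary value problem.

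A controller is a nonanticipative map from $y$ to $u$ for which the
closed loop has a unique solution on each initial interval, up to a
possible escape time. Escape is assigned infinite regret. The controller
may depend on $\Theta$ and $\eps$. The objective is to determine
\begin{equation}
R(\eps)\triangleq\inf_{\text{controllers}}\ \sup_{\theta\in\Theta}\
\sup_{\|v\|_T\leq\eps}\rho_\theta(u).\label{eq:R}
\end{equation}

To compare two plants $\theta$ and $\theta'$, let both be driven by
$u=u_\theta+a\xi$, where $a\geq0$ is an amplitude. The joint state
$z\triangleq(t,x,x',\theta,\theta')$ obeys
$\dot z=X_0+a\sum_{i\geq1}\xi_iX_i$, where
\begin{align*}
F_i&\triangleq f_i(x,\theta)\partial_x+f_i(x',\theta')\partial_{x'},\\
X_0&\triangleq\partial_t+F_0+\sum_{i=1}^m u_{\theta,i}(t)F_i,\qquad
X_i\triangleq F_i\quad(i\geq1).
\end{align*}
The output error is $e\triangleq h(x,\theta)-h(x',\theta')$. For words
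$w$ in the letters $0,\dots,m$, define analytic functions of $(z,a)$ by
\[
e_\emptyset\triangleq e,\qquad e_{0w}\triangleq X_0e_w,\qquad
e_{iw}\triangleq aX_ie_w\quad(i\geq1).
\]
Thus $e_w(z,a)=a^je_w(z,1)$ if $w$ has $j$ nonzero letters. Let
$\mathcal K$ be the compact set of all $z$ with $t\in[0,T]$,
$\theta,\theta'\in\Theta$, $|x-x_0(\theta)|\leq1$, and
$|x'-x_0(\theta')|\leq1$. Finitely many of the $e_w$ control the others,
uniformly as $a\to0$.

\begin{lem}\label{lem:chain}
For every sufficiently large $D$ there is an $L$ such that, for all
$\bar a\geq1$ and $(z,a)\in\mathcal K\times[0,\bar a]$,
\[
\max_{|w|=D+1}|e_w|\leq L\bar a^{D+1}\max_{|w|\leq D}|e_w|.
\]
\end{lem}
\begin{IEEEproof}
Fix a point of $\mathcal K\times[0,1]$. The ring of germs of real analytic
functions at that point is Noetherian. Hence, the ideals generated by the
components of $\{e_w:|w|\leq k\}$ stop increasing at some $k$. On a
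neighborhood of the point, each $e_w$ with $|w|=k+1$ is then a
combination, with analytic matrix coefficients, of those with
$|w|\leq k$. Applying $X_0$ and $aX_i$ to these identities and
substituting shows that the same holds for all longer words, on the same
neighborhood. A finite cover by relatively compact subneighborhoods gives
the claim for $\bar a=1$. The range $1\leq a\leq\bar a$ follows from the
case $a=1$ by homogeneity.
\end{IEEEproof}

Fix such a $D\geq2$. The \emph{separation} of the two plants at time
scale $t$ and amplitude $a$ is
\begin{equation}
S(\theta,\theta';t,a)\triangleq
\Big(\sum_{|w|\leq D}t^{2|w|+1}|e_w(z(0),a)|^2\Big)^{1/2}.\label{eq:S}
\end{equation}
Its arguments are omitted when clear. It is nondecreasing in $t$ and $a$,
and
\begin{equation}
S(t/4,a)\leq\tfrac12S(t,a),\quad S(2t,a)\leq2^{D+1}S(t,a).\label{eq:scale}
\end{equation}

For $t\leq\min\{1,T\}$, $s\in[0,1]$, and $|w|\leq D$, let
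\[
\zeta_w(s)\triangleq t^{|w|+1/2}e_w(z(ts),a).
\]
Then $|\zeta(0)|=S$ and $\|\zeta_\emptyset\|_1=\|e\|_t$. Define
$(\A_i\zeta)_w\triangleq\zeta_{iw}$ for $|w|<D$ and
$(\A_i\zeta)_w\triangleq0$ for $|w|=D$, and let
$\A(\xi)\triangleq\A_0+\sum_{i\geq1}\xi_i\A_i$. While $z\in\mathcal K$ and
$a\leq\bar a$, Lemma \ref{lem:chain} yields the error system
\begin{equation}
\begin{aligned}
\frac{\mathrm d\zeta}{\mathrm ds}&=\A(\xi(ts))\zeta+\varrho,\\
|\varrho|&\leq L\bar a^{D+1}t\,(1+|\xi(ts)|)\,|\zeta|.
\end{aligned}\label{eq:error}
\end{equation}
The leading part of (\ref{eq:error}) is the same for all pairs of plants,
all time scales, and all amplitudes. One experiment can therefore be
designed for all of them.

\section{Parameter Estimator Design}\label{sec:estimator}

The probing waveform is selected to make the leading part of
(\ref{eq:error}) observable.

\begin{lem}\label{lem:probe}
There is a piecewise constant $\pi:[\frac12,1]\to\R^m$, whose values are
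zero or coordinate vectors, such that every solution of
$\bar\zeta'=\A(\pi)\bar\zeta$ satisfies
\begin{equation}
\|\bar\zeta_\emptyset\|_{L^2(1/2,1)}\geq c_*|\bar\zeta(\tfrac12)|
\label{eq:obs}
\end{equation}
for some $c_*>0$.
\end{lem}
\begin{IEEEproof}
Among such waveforms of duration less than $1/2$, select one for which
the space of initial states with zero output has the least dimension.
Let $\zeta$ be the terminal value of a solution that starts in this
space. By minimality, its output remains zero under every short
continuation. Hence,
\[
\big(\mathrm e^{s_k\A(\xi^k)}\cdots\mathrm e^{s_1\A(\xi^1)}\zeta\big)_\emptyset=0
\]
for all allowed values $\xi^j$ and small $s_j\geq0$. Differentiate once
in each $s_j$ at zero. The matrices $\A(\xi^j)$ span
$\A_0,\dots,\A_m$, so $\zeta_w=0$ for every $w$. The space is therefore
trivial. Extending the waveform by zero to duration $1/2$ gives
(\ref{eq:obs}), since the state space is finite-dimensional.
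\end{IEEEproof}

Let $\Pi_t$ be the orthogonal projection of $L^2(t/2,t)$ onto the
functions that are polynomials of degree at most $D$ on each interval of
constancy of $\pi(\cdot/t)$. The \emph{history stack} at time $t$ is
$\Pi_ty$. Storing it amounts to storing the first $D+1$ repeated
integrals of $y$ over each of these intervals, so its size is independent
of $t$ and $\eps$. Given the applied input, the estimate is any
\begin{equation}
\hat\theta\in\operatorname*{arg\,min}_{\theta'\in\Theta}
\big\|\Pi_t(y-y_{\theta'}[u])\big\|.\label{eq:fit}
\end{equation}
Since the true parameter competes in (\ref{eq:fit}), the error
$e=y_\theta[u]-y_{\hat\theta}[u]$ satisfies
\begin{equation}
\|\Pi_te\|\leq2\|\Pi_tv\|.\label{eq:fitbound}
\end{equation}

The next lemma shows that $S$ is, up to constants, the largest output
error that a perturbation of amplitude $a$ can produce by time $t$. It
also shows that the history stack captures a fixed fraction of that
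error, even if the probe is added to a slightly wrong input.

\begin{lem}\label{lem:sep}
There is a $\beta\in(0,1)$ such that, for each $\bar a\geq1$, there is a
$T_0\in(0,\min\{1,T\}]$ with the following property. Let
$\theta,\theta'\in\Theta$, $0<t\leq T_0$, and $0<a\leq\bar a$. If
\begin{equation}
\int_0^t|u-u_\theta|\dd\tau\leq10at,\label{eq:moderate}
\end{equation}
then $\|e\|_t\leq\max_s|\zeta(s)|\leq LS$. If, in addition,
\begin{equation}
\int_{t/2}^t|u(\tau)-u_\theta(\tau)-a\pi(\tau/t)|\dd\tau\leq\beta at,
\label{eq:close}
\end{equation}
then $S\leq L\|\Pi_te\|$.
\end{lem}
\begin{IEEEproof}
Given $\beta<1$ and $\bar a$, select $T_0$ so that the coefficient
$L\bar a^{D+1}T_0$ in (\ref{eq:error}) is at most $\beta$. Reduce $T_0$
so that no input of $L^1$ norm at most $(\max|u_\theta|+10\bar a)T_0$
moves the state of any plant by more than one during $[0,T_0]$. Then
(\ref{eq:moderate}) keeps $z$ in $\mathcal K$ and gives
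$\int_0^1|\xi(ts)|\dd s\leq10$. Gronwall's inequality, applied in both
directions, yields
\[
S/L_*\leq|\zeta(s)|\leq L_*S,\qquad s\in[0,1],
\]
where $L_*$ is independent of $\beta$ and $\bar a$. This is the first
claim.

Let $\bar\zeta$ solve $\bar\zeta'=\A(\pi)\bar\zeta$ with
$\bar\zeta(\frac12)=\zeta(\frac12)$. By (\ref{eq:error}),
(\ref{eq:close}), and variation of constants,
$|\zeta-\bar\zeta|\leq L_*'\beta S$ on $[\frac12,1]$, where $L_*'$ is
also independent of $\beta$ and $\bar a$. Since $\A(\xi)^{D+1}=0$, the
function $\bar\zeta_\emptyset$ is in the range of $\Pi_1$. Moreover,
$\|\Pi_1\zeta_\emptyset\|=\|\Pi_te\|$. Hence, (\ref{eq:obs}) gives
\[
c_*S/L_*\leq\|\Pi_te\|+L_*'\beta S.
\]
Any $\beta<\min\{1,c_*/(2L_*L_*')\}$ proves the second claim.
\end{IEEEproof}

Hereafter, $\bar a$ is fixed as
\begin{equation}
\bar a\triangleq\max\Big\{1,\ \beta^{-1}
\max_{t,\theta,\theta'}|u_\theta(t)-u_{\theta'}(t)|\Big\},\label{eq:abar}
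\end{equation}
and $T_0$ is the time selected in the proof. The following doubling
inequality extends the accuracy of an optimal input from a short interval
to a longer one.

\begin{lem}\label{lem:double}
For all $\theta,\theta'\in\Theta$ and $t\in(0,T]$,
$\|u_\theta-u_{\theta'}\|_t\leq L\|u_\theta-u_{\theta'}\|_{t/4}$.
\end{lem}
\begin{IEEEproof}
Let $\phi=u_\theta-u_{\theta'}$. The proof of Lemma \ref{lem:chain},
applied to $\phi$ and the field $\partial_t$, gives a $k$ such that
$|\phi^{(k+1)}|\leq L\max_{j\leq k}|\phi^{(j)}|$ on $[0,T]$. By
Gronwall's inequality, all these derivatives are bounded by $L\Phi$,
where $\Phi=\max_{j\leq k}|\phi^{(j)}(0)|$. The Taylor polynomial
$\bar\phi$ of degree $k$ thus satisfies, for $t\leq\min\{1,T\}$,
\[
\|\phi-\bar\phi\|_t\leq L\Phi t^{k+3/2},\qquad
\|\bar\phi\|_t\geq c\Phi t^{k+1/2}.
\]
Hence $\|\phi\|_t\asymp\|\bar\phi\|_t$ for $t$ below some constant $t_*$.
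For such $t$, the claim follows by scaling and equivalence of norms on
polynomials. For $t>t_*$,
$\|\phi\|_t\leq L\Phi\leq L\|\phi\|_{t_*/4}$.
\end{IEEEproof}

\section{Controller Design}\label{sec:controller}

Given an integer $K\geq1$ and $\gamma\in\{\frac12,\frac34\}$, define
\[
t_k\triangleq2^{k-K}T_0,\qquad a_k\triangleq2^{-\gamma k}\bar a,\qquad
0\leq k\leq K.
\]
Starting from an arbitrary $\hat\theta_0\in\Theta$, the input is
\begin{equation}
u(t)=\begin{cases}
u_{\hat\theta_0}(t),&t\leq t_0/2,\\
u_{\hat\theta_k}(t)+a_k\pi(t/t_k),&t\in(t_k/2,t_k],\ k<K,\\
u_{\hat\theta_K}(t),&t>T_0/2,
\end{cases}\label{eq:controller}
\end{equation}
where $\hat\theta_{k+1}$ is computed from (\ref{eq:fit}) at time $t_k$.
The input is bounded by $\max|u_\theta|+\bar a$, so all the model
responses in (\ref{eq:fit}) exist and the minimum is attained. The
history stack is replaced at each update, and probing ends at $T_0/2$.

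Each probe is informative only if the current estimate is already
accurate relative to its amplitude. The next lemma shows that this
requirement propagates from one window to the next.

\begin{lem}\label{lem:loop}
There is a constant $L_0\geq1$ with the following property. Suppose that
$\|\Pi_{t_k}v\|\leq\eps$ for $k<K$, and that for $1\leq k\leq K$ and all
$\theta,\theta'\in\Theta$,
\begin{equation}
S(t_k,a_k)\leq L_0\eps\ \Longrightarrow\
\|u_\theta-u_{\theta'}\|_{t_k}\leq\beta a_k\sqrt{t_k}.\label{eq:imply}
\end{equation}
Then, for the true parameter $\theta$,
$S(\theta,\hat\theta_K;t_K,a_K)\leq L_0\eps$ and
\begin{equation}
\|u-u_\theta\|_T^2\leq L\sum_{k=0}^Ka_k^2t_k.\label{eq:sum}
\end{equation}
\end{lem}
\begin{IEEEproof}
It is shown by induction that
\begin{equation}
\|u_\theta-u_{\hat\theta_k}\|_{t_k}\leq\beta a_k\sqrt{t_k}.\label{eq:ind}
\end{equation}
For $k=0$, this follows from (\ref{eq:abar}). Suppose that it holds up to
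some $k<K$. The Cauchy--Schwarz inequality gives (\ref{eq:close}) at
$(t_k,a_k)$. It also gives
\[
\int_0^{t_k}|u-u_\theta|\dd\tau\leq\frac32\sum_{j\leq k}a_jt_j
\leq\frac{3a_kt_k}{2(1-2^{-1/4})}\leq10a_kt_k.
\]
Lemma \ref{lem:sep} and (\ref{eq:fitbound}) imply
$S(\theta,\hat\theta_{k+1};t_k,a_k)\leq L\eps$. By (\ref{eq:scale}),
$S(\theta,\hat\theta_{k+1};t_{k+1},a_{k+1})\leq L_0\eps$ for a constant
$L_0$ that is independent of $k$. Now (\ref{eq:imply}) completes the
induction.

By Lemma \ref{lem:double}, applied a fixed number of times,
$\|u_\theta-u_{\hat\theta_K}\|_T\leq La_K\sqrt{t_K}$. Adding the squared
errors in (\ref{eq:ind}) and the energies of the probes yields
(\ref{eq:sum}).
\end{IEEEproof}

\section{Regret Analysis}\label{sec:regret}

The regret is governed by pairs of plants that call for different inputs
before they can be distinguished.

\begin{defn}
A tuple $(\theta,\theta',t,a)$ with $\theta,\theta'\in\Theta$,
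$0<t\leq T_0$, and $a>0$ is an \emph{$\eps$-ambiguity} if
\[
\|u_\theta-u_{\theta'}\|_t^2\geq a^2t\quad\text{and}\quad
S(\theta,\theta';t,a)\leq\eps.
\]
The \emph{modulus} $\omega(\eps)$ is the supremum of $a^2t$ over all
$\eps$-ambiguities.
\end{defn}

Every ambiguity has $a\leq\bar a$, so $\omega$ is bounded. It is positive
for $\eps>0$, because two distinct analytic optimal inputs differ on
every initial interval. If $(\theta,\theta',t,a)$ is a $2\eps$-ambiguity,
then (\ref{eq:scale}) and Lemma \ref{lem:double} show that
$(\theta,\theta',t/4,ca)$ is an $\eps$-ambiguity. Therefore,
\begin{equation}
\omega(\eps)\leq\omega(2\eps)\leq L\omega(\eps).\label{eq:omega}
\end{equation}

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:plant} and \ref{as:cost}, there are $c,L>0$
such that $R(\eps)\geq c\,\omega(\eps)$ for all $\eps>0$, and
\[
R(\eps)\leq L\,\omega(\eps)\log\frac1{\omega(\eps)}
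\quad\text{whenever }\omega(\eps)\leq c.
\]
The upper bound is attained by (\ref{eq:controller}) with $\gamma=1/2$.
\end{thm}
\begin{IEEEproof}
For the lower bound, let $L$ be the constant of Lemma \ref{lem:sep}, take
an $(\eps/L)$-ambiguity, and let $E=a^2t$. Run any controller on the
plant $\theta$ with $v=0$. If $\|u-u_\theta\|_t\geq\sqrt E/2$, the regret
is at least $cE$. Otherwise, (\ref{eq:moderate}) holds, and
$\|e\|_t\leq\eps$. The plant $\theta'$, with noise equal to $e$ on $[0,t]$
and zero afterwards, then produces the same measurements on $[0,t]$, and
hence receives the same input there. Since
$\|u-u_{\theta'}\|_t\geq\sqrt E/2$, the regret for $\theta'$ is at least
$cE$. Thus $R(\eps)\geq c\,\omega(\eps/L)$, and (\ref{eq:omega}) gives the
claim.

For the upper bound, note that $a_k^2t_k=\bar a^2t_0$ for all $k$. Select
the largest $K$ such that
\[
\beta^2\bar a^2t_0>\omega(L_0\eps).
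\]
If $\omega(\eps)$ is small, (\ref{eq:omega}) implies that
$t_0\asymp\omega(\eps)$ and $1\leq K\leq L\log(1/\omega(\eps))$. If
(\ref{eq:imply}) failed, then $(\theta,\theta',t_k,\beta a_k)$ would be an
$L_0\eps$-ambiguity of value $\beta^2\bar a^2t_0$, which is impossible.
Lemma \ref{lem:loop} therefore gives
$\|u-u_\theta\|_T^2\leq L(K+1)t_0$. This quantity is small, so the upper
bound in Assumption \ref{as:cost} applies.
\end{IEEEproof}

The same modulus governs white noise. Let $R_{\mathrm w}(\eps)$ be the
minimax value of $\mathbb E\min\{1,\rho_\theta(u)\}$ when the controller
observes $\mathrm dY=h\dd t+\eps\dd W$, where $W$ is a standard Brownian
motion.

\begin{cor}\label{cor:white}
Under Assumptions \ref{as:plant} and \ref{as:cost},
$R_{\mathrm w}(\eps)\geq c\,\omega(\eps)$, and
$R_{\mathrm w}(\eps)\leq L\omega(\eps)\log^L(1/\omega(\eps))$ whenever
$\omega(\eps)\leq c$.
\end{cor}
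\begin{IEEEproof}
Take the ambiguity used in the preceding lower bound. Stop the record at
time $t$, or earlier if the accumulated norm of $u-u_\theta$ reaches
$\sqrt E/2$. Up to this time, the input agrees with one that satisfies
(\ref{eq:moderate}), so the two drifts differ by at most $\eps$ in $L^2$.
By Girsanov's theorem, the relative entropy of the two stopped records is
at most $1/2$. By Pinsker's inequality, so is their total variation
distance. The event $\{\|u-u_\theta\|_t<\sqrt E/2\}$ is determined by the
stopped record. Hence, it either fails under $\theta$ or occurs under
$\theta'$ with probability at least $1/4$. In either case, the expected
truncated regret is at least $cE$.

For the upper bound, use a measurable minimizer in (\ref{eq:fit}), and
tune the controller to $\eps'=L\eps\log^{1/2}(1/\omega(\eps))$. The noise
in each history stack consists of a fixed number of independent
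$\mathcal N(0,\eps^2)$ variables. There are at most
$L\log(1/\omega(\eps))$ stacks. If the constant in $\eps'$ is large, the
noise hypothesis of Lemma \ref{lem:loop} therefore holds at level $\eps'$
except with probability $\omega(\eps)$. Iterating (\ref{eq:omega}) bounds
$\omega(\eps')$ and completes the proof.
\end{IEEEproof}

\begin{cor}\label{cor:rational}
Let Assumptions \ref{as:plant} and \ref{as:cost} hold, and let $\Theta$
be semialgebraic. Then either $R$ and $R_{\mathrm w}$ are bounded away
from zero, or there is a rational $\alpha>0$ such that
\[
\lim_{\eps\to0}\frac{\log R(\eps)}{\log\eps}
=\lim_{\eps\to0}\frac{\log R_{\mathrm w}(\eps)}{\log\eps}=\alpha.
\]
\end{cor}
\begin{IEEEproof}
The functions $S^2$ and $\|u_\theta-u_{\theta'}\|_t^2$ are analytic near
the compact range of $(\theta,\theta',t,a)$. Globally subanalytic sets are
closed under Boolean operations and projections. A positive function with
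such a graph is asymptotic at zero to $c\eps^\alpha$ with $\alpha$
rational \cite{Dries}. These facts apply to $\omega$, and $\alpha\geq0$
because $\omega$ is bounded. Theorem \ref{thm:main} and Corollary
\ref{cor:white} give the two alternatives for $\alpha=0$ and $\alpha>0$.
\end{IEEEproof}

To compute the exponent, let $\M_k(\theta)$ collect the values at
$x_0(\theta)$ of $h$ and of all its iterated Lie derivatives of order at
most $k$ along $f_0,\dots,f_m$. These are the first coefficients of the
Fliess series of the plant \cite{Fliess}.

\begin{thm}\label{thm:index}
Let Assumptions \ref{as:plant} and \ref{as:cost} hold, let $\kappa\geq1$
be an integer, and let $\eps$ be sufficiently small.

(a) If $\max_t|u_\theta(t)-u_{\theta'}(t)|\leq
L|\M_\kappa(\theta)-\M_\kappa(\theta')|$ on $\Theta\times\Theta$, then
$R(\eps)\leq L\eps^{2/(2\kappa+1)}$.

(b) If $\M_{\kappa-1}(\theta)=\M_{\kappa-1}(\theta')$ and
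$u_\theta(0)\neq u_{\theta'}(0)$ for some $\theta,\theta'\in\Theta$, then
$R(\eps)\geq c\,\eps^{2/(2\kappa+1)}$.
\end{thm}
\begin{IEEEproof}
Take $D\geq\kappa$. The families $\{X_0,\dots,X_m\}$ and
$\{\partial_t+F_0,F_1,\dots,F_m\}$ are analytic combinations of each
other. By the Leibniz rule, the same is true of their compositions of
length at most $k$. Hence, for $k\leq D$,
\begin{equation}
\max_{|w|\leq k}|e_w(z(0),1)|\asymp|\M_k(\theta)-\M_k(\theta')|.
\label{eq:fliess}
\end{equation}

In case (b), let $a=|u_\theta(0)-u_{\theta'}(0)|/2$. By
(\ref{eq:fliess}), $S\leq Lt^{\kappa+1/2}$. Thus $t=c\eps^{2/(2\kappa+1)}$
gives an $\eps$-ambiguity, and Theorem \ref{thm:main} applies.

In case (a), (\ref{eq:fliess}) gives, for $a\leq\bar a$ and $t\leq T_0$,
\begin{equation}
S\geq c\,a^\kappa t^{\kappa+1/2}|\M_\kappa(\theta)-\M_\kappa(\theta')|.
\label{eq:Slower}
\end{equation}
Therefore, (\ref{eq:imply}) holds if
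$a_k^{\kappa+1}t_k^{\kappa+1/2}\geq L_1\eps$ for a large constant $L_1$.
With $\gamma=3/4$, the left side is proportional to $2^{k(\kappa-1)/4}$,
so it suffices to impose this at $k=0$. The largest such $K$ gives
$t_0\asymp\eps^{2/(2\kappa+1)}$. Since
$a_k^2t_k=2^{-k/2}\bar a^2t_0$, the sum in (\ref{eq:sum}) is at most
$Lt_0$, which proves (a). For later use, Lemma \ref{lem:loop} and
(\ref{eq:Slower}) also give
\begin{equation}
|\M_\kappa(\theta)-\M_\kappa(\hat\theta_K)|\leq La_K\leq Lt_0^{3/4}.
\label{eq:final}
\end{equation}
\end{IEEEproof}

\section{Regulation of Linear Systems}\label{sec:linear}

Let $\theta=(A,B,C,x_0)$, $\dot x=Ax+Bu$, $y=Cx+v$, and $N\geq2$. Two
classes are considered. In the \emph{general class}, all entries of
$\theta$ are free. In the \emph{second-order class} of \cite{Source},
$x=(p,q)$, $N=2n$, $r=n$, $m\leq n$, and
\[
A=\begin{bmatrix}0&I\\A_1&A_2\end{bmatrix},\quad
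B=\begin{bmatrix}0\\B_1\end{bmatrix},\quad
C=\begin{bmatrix}I&0\end{bmatrix},
\]
with $A_1$, $A_2$, $B_1$, and $x_0$ free. Let $R_\infty(\eps)$ be defined
as in (\ref{eq:R}), with the cost $\int_0^\infty(|Cx|^2+|u|^2)\dd t$ and
$\|v\|_{L^2(0,\infty)}\leq\eps$. Define
\begin{align*}
\mathcal O_k&\triangleq\operatorname{col}(C,CA,\dots,CA^{k-1}),\\
\mathcal W_k&\triangleq[\,x_0,Ax_0,\dots,A^kx_0,\ B,AB,\dots,A^{k-1}B\,],
\end{align*}
where $\mathcal O_0$ is empty and $\mathcal W_0=x_0$.

\begin{thm}\label{thm:linear}
Let $\Theta$ be a compact set of controllable plants in either class, on
which $\mathcal O_\mu$ and $\mathcal W_\nu$ have rank $N$. Let
$\kappa=\mu+\nu$. Then $R_\infty(\eps)\leq L\eps^{2/(2\kappa+1)}$ for
small $\eps$.

Suppose also that some plant in the interior of $\Theta$, relative to its
class, admits vectors $g,\ell\in\R^N$ such that
\begin{equation}
\begin{aligned}
\mathcal O_{\mu-1}g&=0,&(Cx_0)^TCA^{\mu-1}g&\neq0,\\
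\ell^T\mathcal W_{\nu-1}&=0,&\ell^TA^{\nu-1}B&\neq0.
\end{aligned}\label{eq:nondeg}
\end{equation}
Then $R_\infty(\eps)\asymp\eps^{2/(2\kappa+1)}$ for small $\eps$.
\end{thm}
\begin{IEEEproof}
The stabilizing solution $P$ of $A^TP+PA-PBB^TP+C^TC=0$ is analytic on
the set of controllable and observable plants. Truncate the cost at
$T=1$, with the terminal cost $x(1)^TPx(1)$. The truncated problem has
the optimal input $u_\theta=-B^TP\mathrm e^{(A-BB^TP)t}x_0$, which is
invariant under similarity. It meets the analyticity and growth
conditions of Assumption \ref{as:cost}, which are all that the proof of
Theorem \ref{thm:index}(a) uses. Its minimax regret satisfies
$R\leq R_\infty$. The nonzero entries of $\M_k$ are $CA^ix_0$ for
$i\leq k$ and $CA^iB$ for $i\leq k-1$.

\emph{Upper bound on $[0,1]$.} The realization argument of \cite{Ho} is
used. Let $\delta=|\M_\kappa(\theta)-\M_\kappa(\theta')|$. Write
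$\mathcal O=\mathcal O_\mu$ and $\mathcal W=\mathcal W_\nu$, with primes
for $\theta'$. These matrices have uniformly bounded pseudoinverses. The
entries of $\mathcal{OW}$ and $\mathcal OA\mathcal W$ belong to
$\M_\kappa$. Hence, $U\triangleq\mathcal O^\dagger\mathcal O'$ satisfies
\[
U\mathcal W'=\mathcal W+O(\delta),\qquad
UA'\mathcal W'=A\mathcal W+O(\delta),
\]
and also $C'\mathcal W'=C\mathcal W+O(\delta)$. Since $N\geq2$ forces
$\nu\geq1$, both $x_0$ and $B$ occur in $\mathcal W$. It follows that
\[
|UA'-AU|+|UB'-B|+|C'-CU|+|Ux_0'-x_0|\leq L\delta.
\]
For small $\delta$, the identity
$U\mathcal W'\mathcal W^\dagger=I+O(\delta)$ bounds $U^{-1}$. Thus
$\theta'$ is similar to a plant within $L\delta$ of $\theta$. This proves
the hypothesis of Theorem \ref{thm:index}(a), which is trivial when
$\delta$ is not small. The truncated regret of (\ref{eq:controller}) is
therefore at most $Lt_0$, where $t_0\asymp\eps^{2/(2\kappa+1)}$.

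\emph{Upper bound on $[1,\infty)$.} With hats denoting the model
$\hat\theta_K$, apply
\[
u=-\hat B^T\hat P\hat x,\qquad
\dot{\hat x}=\hat A\hat x+\hat Bu+\Gamma(y-\hat C\hat x).
\]
Here $\Gamma$ is the Kalman gain of the model for unit covariances, and
$\hat x(1)$ is the state of the model under the input applied so far. By
(\ref{eq:final}), $\delta\leq Lt_0^{3/4}$. After the similarity $U$, the
model is within $L\delta$ of $\theta$. In these coordinates,
$\tilde x=x-\hat x$ satisfies $|\tilde x(1)|\leq L\delta$ and
\begin{align*}
\dot{\tilde x}&=(\hat A-\Gamma\hat C)\tilde x-\Gamma v
+O(\delta)(|x|+|u|),\\
u&=-B^TPx+O(|\tilde x|+\delta|x|).
\end{align*}
The closed loop is an $O(\delta)$ perturbation of a cascade of two
uniformly exponentially stable systems. For small $\eps$, it follows that
$x$ and $u$ are bounded in $L^2(1,\infty)$, that $x\to0$, and that the
$L^2$ norm of $\tilde x$ is at most $L(\delta+\eps)$. By completion of
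squares, the additional regret is
\[
\int_1^\infty|u+B^TPx|^2\dd t\leq L(\delta+\eps)^2\leq Lt_0.
\]

\emph{Lower bound.} Let $A'=A+sg\ell^T$ with a small $s\neq0$, and leave
$B$, $C$, and $x_0$ unchanged. In the expansion of $(A')^i$, every new
term begins with some $A^jg$ and ends with some $\ell^TA^k$. By
(\ref{eq:nondeg}), the two plants have the same $\M_{\kappa-1}$, and
\begin{equation}
C\big((A')^{\kappa-1}-A^{\kappa-1}\big)B
=s\,CA^{\mu-1}g\,\ell^TA^{\nu-1}B.\label{eq:first}
\end{equation}
Replacing $A$ and $A'$ by $A-\lambda I$ and $A'-\lambda I$ preserves
controllability, observability, and the equality of $\M_{\kappa-1}$. The
difference $\Delta(\lambda)$ between the two optimal inputs at $t=0$ is
therefore analytic in $\lambda\in\R$.

To see that $\Delta\not\equiv0$, let $\eta=1/(2\lambda)$. The shifted
Riccati equation is
\[
P=\eta\,(C^TC+A^TP+PA-PBB^TP).
\]
Near $\eta=0$ it has an analytic solution $P=\sum_k\eta^{k+1}P_k$, which
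is the stabilizing solution for large $\lambda$. Here $P_0=C^TC$ and
\[
P_{k+1}=A^TP_k+P_kA-\sum_{i+j=k-1}P_iBB^TP_j.
\]
By induction, $P_k$ equals $\sum_i\binom ki(CA^i)^TCA^{k-i}$ plus a
combination of products of blocks $(CA^i)^TCA^j$, separated by $BB^T$,
of total degree at most $k-2$ in $A$. Hence, $B^TP_kx_0$ is a polynomial
in $CA^iB$ and $CA^ix_0$, $i\leq k$, in which $CA^kB$ occurs only through
the term $(CA^kB)^TCx_0$. The two expansions of $B^TPx_0$ thus agree for
$k<\kappa-1$. At $k=\kappa-1$ they differ, by (\ref{eq:first}) and
(\ref{eq:nondeg}).

Consequently, $\Delta(\lambda)\neq0$ for some arbitrarily small
$\lambda$. In the general class, both shifted plants lie in $\Theta$. In
the second-order class, (\ref{eq:nondeg}) forces $\mu=2$ and $Cg=0$, so
$A'$ has the second-order form. The similarity
$(p,q)\mapsto(p,q-\lambda p)$ then takes both shifted plants into
$\Theta$. Theorem \ref{thm:index}(b) completes the proof.
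\end{IEEEproof}

A controllable plant is called \emph{generic} if $\mathcal O_\mu$ and
$\mathcal W_\nu$ have rank $N$ for the least indices allowed by their
sizes, that is, for $\mu=\lceil N/r\rceil$ and
$\nu=\lceil(N-1)/(m+1)\rceil$.

\begin{cor}\label{cor:generic}
In either class, the generic plants form an open dense set. If $\Theta$
is a compact subset of it with nonempty interior, then for small $\eps$,
\[
R_\infty(\eps)\asymp\eps^{2/(2\kappa+1)},\qquad
\kappa=\Big\lceil\frac Nr\Big\rceil+\Big\lceil\frac{N-1}{m+1}\Big\rceil.
\]
\end{cor}
\begin{IEEEproof}
Openness is clear, so it suffices to show that generic plants satisfying
(\ref{eq:nondeg}) are dense. For lengths $k_j$ whose sum is at most $N$,
the vectors $A^ib_j$, $i<k_j$, are independent outside a proper algebraic
set of $(A,b_0,b_1,\dots)$. Indeed, they are independent when
$b_j=A^{k_0+\dots+k_{j-1}}b$ for a cyclic vector $b$. Apply this to $x_0$
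and the columns of $B$, and dually to the rows of $C$. In the general
class, it follows that a dense set of plants is generic and has a column
of $A^{\nu-1}B$ outside the range of $\mathcal W_{\nu-1}$. This provides
$\ell$.

In the second-order class, $B$ has full column rank on a dense set. Any
triple $(A,B,x_0)$ near such a plant is similar to a nearby second-order
plant: select $C$ near $[I\ 0]$ with $CB=0$, and use the coordinates
$(Cx,CAx)$. The same density statement follows.

Finally, take a nonzero $g\in\ker\mathcal O_{\mu-1}$. Then
$CA^{\mu-1}g\neq0$, so an arbitrarily small change of $x_0$ ensures that
$(Cx_0)^TCA^{\mu-1}g\neq0$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

\emph{A second-order plant.} The plant simulated in \cite{Source} has
$n=m=2$ and an invertible $B_1$. Let $\Theta$ be a small closed ball in
the second-order class around this plant and an initial state
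$(p_0,q_0)$. If $p_0$ and $q_0$ are linearly independent, the plant is
generic, and $R_\infty\asymp\eps^{2/7}$. If they are dependent and
$p_0\neq0$, then (\ref{eq:nondeg}) holds with $\mu=\nu=2$, $g=(0,p_0)$,
and $\ell=(\ell_1,0)$, where $0\neq\ell_1\perp p_0$. In that case,
$R_\infty\asymp\eps^{2/9}$. In both cases, the first integration window
of the controller has a length of the same order as the regret.

\emph{Euler--Lagrange tracking.} Consider the analytic plant
$H(p,\theta)\ddot p+G(p,\dot p,\theta)=u$, with $H$ invertible and
$y=p+v$. Let it start on an analytic desired trajectory
$x_d=(p_d,\dot p_d)$. Let $u_\theta$ be the torque that generates $p_d$,
and let $J_\theta=\|x-x_d\|_T^2+\|u-u_\theta\|_T^2$. Assume that
$u_\theta(0)$ is not constant on $\Theta$. Then
\[
R(\eps)\asymp\eps^{2/5},
\]
regardless of the number of parameters and of whether $p_d$ is exciting.

The lower bound is Theorem \ref{thm:index}(b) with $\kappa=2$. For the
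upper bound, note that the plant $\theta'$ follows $p_d-e$ under
$u_\theta$ and follows $p_d$ under $u_{\theta'}$. The bound on $\zeta$ in
Lemma \ref{lem:sep} gives, on $[0,t]$,
\[
|u_\theta-u_{\theta'}|\leq L(|e|+|\dot e|+|\ddot e|)\leq LSt^{-5/2}.
\]
Hence (\ref{eq:imply}) holds if $a_kt_k^{5/2}\geq L\eps$. Lemma
\ref{lem:loop}, with $\gamma=3/4$ and $t_0\asymp\eps^{2/5}$, gives the
claim.

\emph{A necessary logarithm.} Let $\theta\in[0,\theta_1]$ with a small
$\theta_1>0$, and consider
\[
\dot x_1=-x_1+x_2+\theta^2u,\qquad\dot x_2=-x_2+\theta u,
\]
with $x(0)=(1,0)$, $y=x_1+v$, and $J_\theta=\int_0^1(x_1^2+u^2)\dd t$.
Then, for small $\eps$,
\begin{equation}
\omega(\eps)\leq L\eps^{2/3},\qquad
R(\eps)\geq c\,\eps^{2/3}\log^{1/3}(1/\eps).\label{eq:log}
\end{equation}
Thus the ratio $R/\omega$ in Theorem \ref{thm:main} can be unbounded,
even for a polynomial family of linear plants.

Every ambiguity has $a\leq L|\theta-\theta'|$, and hence
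\[
\eps\geq at^{3/2}|\theta^2-\theta'^2|\geq c(a^2t)^{3/2}.
\]
This proves the first bound. For the second, note that the impulse
response is $(\theta^2+\theta t)\mathrm e^{-t}$, that $u_0=0$, and that
$u_\theta(0)=-\theta\int_0^1t\mathrm e^{-2t}\dd t+O(\theta^2)$. Therefore,
$\|u_\theta\|_t\geq c_1\theta\sqrt t$ for small $t$ and some $c_1>0$. In
addition, $\rho_\theta(u)\geq\|u-u_\theta\|_1^2$.

Suppose that a controller has worst-case regret at most $E$, where
$0<E\leq\sqrt\eps$. Let $u$ be its input for $\theta=0$ and $v=0$, so that
$\|u\|_1^2\leq E$. Put $b=9E/c_1^2$. For each
$t\in[b/\theta_1^2,b^{1/3}]$, the parameter $\theta=\sqrt{b/t}$ lies in
$[t,\theta_1]$ and satisfies $\|u-u_\theta\|_t\geq2\sqrt E$. Its output
must differ from that of the plant $0$ by more than $\eps$ on $[0,t]$,
since otherwise an admissible noise would cause regret $4E$. Hence
$\eps\leq2\theta^2\sqrt t\int_0^t|u|\dd\tau$. Hardy's inequality now gives
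\[
4E\geq\int_0^1\Big(\frac1t\int_0^t|u|\dd\tau\Big)^2\dd t
\geq\frac{\eps^2}{4b^2}\log\frac{\theta_1^2}{b^{2/3}}.
\]
Thus $E^3\geq c\eps^2\log(1/\eps)$, which proves (\ref{eq:log}). The
logarithm arises because every good controller must probe on many time
scales, even when the optimal input is zero.

\section{Conclusion}\label{sec:conclusion}

For analytic plants and costs that satisfy Assumption \ref{as:cost}, the
small-noise cost of learning along one trajectory is determined, up to a
logarithm, by pairs of plants. A history stack of fixed size, recorded on
windows of doubling length, suffices to attain it. For generic linear
plants, the exact order depends only on the numbers of states, inputs,
and outputs.

The controller requires the noise bound and the parameter set to be
known, the constants are not explicit, and the fit in (\ref{eq:fit}) is
nonconvex in general. Process noise is not treated. The worst-case power
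of the logarithm in Theorem \ref{thm:main} lies between $1/3$ and $1$,
and its value remains open.

\end{document}
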